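# Fisher information limits of differentially private resilient distributed estimation with Gaussian measurements and no secret memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article studies how accurately a network can estimate a parameter when measurements at $\ell_1$-distance at most $\delta$ must be $\epsilon$-indistinguishable. The measurement noise is Gaussian with known covariance. As in the algorithm of Wang, Zhang and Liu, agents keep no secret from one step to the next. For every dimension, $\epsilon$ and $\delta$, the Fisher information matrices that a private message can carry are described by explicit semidefinite constraints, up to a universal constant for diagonal covariances and a logarithmic factor otherwise. For adjacency in an arbitrary norm, their largest trace equals, up to universal constants, a local-privacy term plus the *non-private* minimax risk of estimating a Gaussian mean in a dual-norm ball. Both limits are attained by mixing randomized response with a mechanism that plants a random decoy and resamples it. For diagonal covariances on a known digraph of $N$ agents, this determines the asymptotic minimax error up to a universal constant without faults, and up to a factor $O(N)$ for a scalar parameter under Byzantine attacks. In an example with $p$ parameters, averaging innovations masked by any additive private noise loses a factor of order $p$.

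**KEYWORDS**

differential privacy, distributed online estimation, Fisher information, minimax lower bound, resilient estimation

## 1 | INTRODUCTION

In distributed online estimation (DOE), agents learn a common parameter from streaming measurements and from the messages of their neighbors. These messages can be falsified by faulty agents and read by eavesdroppers. Wang, Zhang and Liu [1] addressed both threats by trimming extreme messages and adding Laplace noise to each estimate. Following Le Ny and Pappas [2], they protect a measurement against changes of $\ell_1$-size at most $\delta$. They left the design of the optimal private noise as future work.

Two lines of research bear on this question. The first minimizes the error with which a prescribed query is released. It has produced the staircase mechanism [3], optimality results for Laplace noise [4], and $K$-norm noise and related geometric mechanisms, which are optimal for linear queries up to polylogarithmic factors [5,6]. Noise distributions for linear distributed estimators were optimized by Papachristou and Rahimian [7]. In DOE, however, no query is prescribed. A message only has to be informative about the parameter, so these results do not give the limit of DOE.

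The second line concerns local differential privacy, in which *all* pairs of measurements are adjacent. There, the Fisher information about a Gaussian mean has trace $O(\min\{\epsilon,\epsilon^2\})$ [8], minimax rates are known [9,10], and an exactly optimal scalar mechanism is known for small $\epsilon$ [11]. These bounds do not hold under bounded adjacency, where the geometry of the adjacency set interacts with the measurement noise. To our knowledge, the optimal order has not been determined for bounded adjacency in general dimension.

This article treats Gaussian measurements and algorithms without secret memory, a class that contains the algorithm of [1]. It makes three contributions.

First, for $\ell_1$-adjacency, we characterize the attainable Fisher information *matrices*, and so handle all observation matrices at once (Theorem 1). The loss is a universal constant for diagonal noise covariance. Otherwise it is logarithmic in the dimension, and we show that it cannot then be made constant.

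Second, for every norm, we determine the largest attainable trace up to universal constants (Theorem 2). The result is a duality: the information that can be released privately is governed by the error that cannot be avoided in a non-private problem on the polar body.

Third, we derive lower and upper bounds on the error over every known digraph with Byzantine agents (Theorem 3). For diagonal covariances, they match up to a universal constant when there are no faults, and up to a factor $O(N)$ when the parameter is scalar, as it is in [1].

Section 2 formulates the problem. Section 3 presents the algorithm, the information limits and the error bounds. Section 4 gives examples, and Section 5 concludes.

We use the following notation. Symmetric matrices are compared in the semidefinite order. The Euclidean norm is $|\cdot|$, and $\mathbb B_q$ is the unit $\ell_q$-ball. For an origin-symmetric convex body $K$, the norm with unit ball $K$ is $\|\cdot\|_K$, and the polar body is $K^\circ=\{a:\langle a,u\rangle\le1\ \forall u\in K\}$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\asymp$ means equality up to such constants. The standard Gaussian density is $\varphi$. Throughout,

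$$r=\min\{\epsilon,\sqrt\epsilon\}.$$

## 2 | PRELIMINARIES

### 2.1 | Graph theory

The agents $\mathcal V=\{1,\dots,N\}$ communicate synchronously over a known digraph. Fix an agent $v$ whose estimate is to be evaluated. For $\mathcal S\subseteq\mathcal V\setminus\{v\}$, let $\mathcal C(\mathcal S)$ consist of $v$ and all agents that have a directed path to $v$ avoiding $\mathcal S$. Every edge entering $\mathcal C(\mathcal S)$ from outside starts in $\mathcal S$.

### 2.2 | Observation model

Agent $i$ observes

$$y_i(k)=H_i\theta^*+\omega_i(k)\in\mathbb R^{d_i},\qquad \theta^*\in\mathbb R^p .$$

The noises $\omega_i(k)\sim\mathcal N(0,R_i)$ are independent, and $H_i$ and $R_i>0$ are known. We work with the whitened measurement

$$x_i(k)=R_i^{-1/2}y_i(k)\sim\mathcal N(G_i\theta^*,I),\qquad G_i=R_i^{-1/2}H_i .$$

An auxiliary non-private problem will also be needed. Let $\xi\sim\mathcal N(0,I)$. For a compact set $\Omega$, and for $a\sim\mu$ independent of $\xi$, define

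$$\mathcal R(\Omega)=\inf_\psi\sup_{b\in\Omega}\mathbb E|\psi(b+\xi)-b|^2,\qquad \operatorname{mmse}(\mu)=\mathbb E\operatorname{Cov}(a\mid a+\xi).$$

The next lemma collects the known results that we use.

**Lemma 1.**

(i) *(Talagrand [12]) The quadratic Wasserstein distance satisfies $W_2(\nu,\varphi)^2\le2\,\mathrm{KL}(\nu\|\varphi)$.*

(ii) *(Van Trees [13]) Let a parameter have a Lipschitz prior density with finite Fisher matrix $J_0$. Let it be observed through a randomized function of a Gaussian linear model, with Fisher matrix $J(\theta)$. Then the error second-moment matrix of every estimator is at least $(J_0+\mathbb EJ(\theta))^{-1}$.*

(iii) *(Two-point bound [14]) If the Fisher information along the segment $[\theta_0,\theta_1]$ is at most $|\theta_1-\theta_0|^{-2}$, then the two laws are within total variation distance $1/2$. Every estimator then has mean square error at least $|\theta_1-\theta_0|^2/16$ at one endpoint.*

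(iv) *(Minimax theorem [15]) $\mathcal R(\Omega)$ is the supremum of $\operatorname{tr}\operatorname{mmse}(\mu)$ over priors $\mu$ on $\Omega$.*

(v) *([15,16]) In $\mathbb R^d$, $\mathcal R(\lambda\mathbb B_1)\asymp\min\{\lambda^2,\ \lambda\sqrt{\log(e+d/\lambda)},\ d\}$.*

### 2.3 | Fault/adversary model

A set $\mathcal A$ is *$F$-local* if every agent outside it has at most $F$ in-neighbors in it. The faulty set is an unknown member of the family $\mathfrak F$ of $F$-local sets not containing $v$. Faulty agents may collude, know $\theta^*$, read all earlier messages, and send arbitrary and inconsistent messages. They have no other access to the measurements or random choices of non-faulty agents. Put

$$\mathfrak C=\{\mathcal C(\mathcal A\cup\mathcal A'):\mathcal A,\mathcal A'\in\mathfrak F\},\qquad n=|\mathfrak C| .$$

Then $\log(2n)\le N$, and $n=1$ when $F=0$.

### 2.4 | Differential privacy

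**Definition 1.** A mechanism $Q$ on $\mathbb R^d$ is *$(\epsilon,K)$-private* if $Q(E\mid x)\le e^\epsilon Q(E\mid x')$ for all events $E$ whenever $x-x'\in K$.

The adjacency $\|y_i-y_i'\|_1\le\delta$ of [1] corresponds to

$$K_i=\delta R_i^{-1/2}\mathbb B_1,\qquad K_i^\circ=\{a:\|R_i^{-1/2}a\|_\infty\le1/\delta\}.\tag{1}$$

**Definition 2.** An algorithm is *$\epsilon$-private without secret memory* if, at each step $k$, each non-faulty agent $i$ generates its messages by applying an $(\epsilon,K_i)$-private mechanism to $x_i(k)$ with fresh randomness. One message may be addressed to the agent itself. The mechanism may depend on all messages that the agent has previously sent or received. The estimate $\hat\theta(k)$ is a function of the messages sent or received by $v$ up to step $k$.

We write $\mathcal E_k$ for the supremum of $\mathbb E|\hat\theta(k)-\theta^*|^2$ over $\theta^*\in\mathbb R^p$, $\mathcal A\in\mathfrak F$ and all attacks.

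*Remark 1.* Replacing one measurement by an adjacent one affects a single mechanism. Hence the law of the entire transcript changes by a factor of at most $e^\epsilon$, which gives the privacy required in [1, Definition 4]. The algorithm of [1] satisfies Definition 2, with its broadcast value as the estimate, because each broadcast is computed from earlier broadcasts and one new measurement. Our lower bounds do not apply to agents that accumulate raw measurements in secret.

Let $Z$ be the output of $Q$ on $x\sim\mathcal N(0,I)$. The score and the Fisher matrix of $Z$ for the mean of $x$ are

$$g=\mathbb E[x\mid Z],\qquad \mathcal I(Q)=\mathbb E[gg^T].$$

Privacy is invariant under translation of the input, so bounds at mean zero apply at every mean. By Jensen's inequality,

$$\mathcal I(Q)\le I,\qquad \mathbb Ee^{\langle u,g\rangle}\le e^{|u|^2/2}\quad\text{for all }u.\tag{2}$$

## 3 | MAIN RESULT

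### 3.1 | Algorithm design

**Definition 3.** A *probe with gain $M=M^T$* is an $(\epsilon,K)$-private mechanism with bounded output $w\in\mathbb R^d$ such that, for $x\sim\mathcal N(0,I)$,

$$\mathbb Ew=0,\qquad \mathbb E[wx^T]=M,\qquad \mathbb E[ww^T]\le2M .$$

A random choice among finitely many probes is a probe with the averaged gain. Expanding $\mathbb E(g-w/2)(g-w/2)^T\ge0$ shows that every probe satisfies

$$\mathcal I(Q)\ge M/2.\tag{3}$$

**Algorithm 1.** Resilient estimation with probes

*Input:* a probe with gain $M_i$ for each agent, such that $J_{\mathcal C}=\sum_{i\in\mathcal C}G_i^TM_iG_i>0$ for all $\mathcal C\in\mathfrak C$.

For $\ell=1,2,4,\dots$, run the following round.

- **Pilot phase ($\ell$ steps).** Agent $i$ releases $x_i(k)$ plus noise with density proportional to $\exp(-\epsilon\|\cdot\|_{K_i})$. Let $\bar x_i$ be the average of these releases.
- **Probe phase ($\ell$ steps).** Agent $i$ releases the output of its probe on $x_i(k)-\bar x_i$. Let $\bar w_i$ be the average output, and set $T_i=M_i\bar x_i+\bar w_i$.
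- **Transmit phase (concurrent with later rounds).** For each $\mathcal C\in\mathfrak C$ and $i\in\mathcal C$, a copy of $T_i$ is forwarded to $v$ along a fixed simple path inside $\mathcal C$. Missing copies are replaced by zero.
- **Update phase.** From the copies assigned to $\mathcal C$, agent $v$ computes $\hat\theta_{\mathcal C}=J_{\mathcal C}^{-1}\sum_{i\in\mathcal C}G_i^TT_i$. It selects $\hat{\mathcal A}\in\mathfrak F$ minimizing the diameter of $\{\hat\theta_{\mathcal C(\hat{\mathcal A}\cup\mathcal A')}:\mathcal A'\in\mathfrak F\}$, and adopts the estimate $\hat\theta_{\mathcal C(\hat{\mathcal A})}$.

Each measurement enters exactly one private release, so Algorithm 1 satisfies Definition 2.

*Remark 2.* Recentering at a pilot estimate is standard in locally private estimation [10,11]. Comparing estimates across candidate faulty sets is standard in resilient optimization [17]. The new part of the design is the probe of Lemma 2.

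### 3.2 | Privacy analysis

The main probe treats the measurement as the noise in an artificial estimation problem. It plants a decoy, tries to recover it, and releases the recovery error.

**Lemma 2 (Decoy probe).** *Let $\mu$ be a prior on $\frac\epsilon2K^\circ$. Given $x$, draw $a\sim\mu$, put $s=a+x$, and draw $a'$ from the law proportional to*

$$\exp\big(\langle a',s\rangle-|a'|^2/2\big)\,\mu(da').$$

*Then $w=a'-a$ is a probe with gain $\operatorname{mmse}(\mu)$.*

*Proof.* Let $m(s)\in\frac\epsilon2K^\circ$ be the mean of the displayed law. The gradient in $s$ of its log-density with respect to $\mu$ is $a'-m(s)\in\epsilon K^\circ$. For fixed $a$, a shift of $x$ by an element of $K$ therefore changes the log-density by at most $\epsilon$. This proves privacy.

If $x\sim\mathcal N(0,I)$, the displayed law is the posterior of $a$ given $s$. Thus $a$ and $a'$ are independent and identically distributed given $s$. Hence $\mathbb Ew=0$ and $\mathbb E[ww^T]=2\operatorname{mmse}(\mu)$. Since $m(s)-a$ is orthogonal to every square-integrable function of $s$,

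$$\mathbb E[wx^T]=\mathbb E[(m(s)-a)(s-a)^T]=\mathbb E[(m(s)-a)(m(s)-a)^T]=\operatorname{mmse}(\mu).\qquad∎$$

*Remark 3.* The privacy of posterior sampling is known [18,19], and the symmetry between $a$ and $a'$ is the Nishimori identity. Planting the decoy makes the posterior exactly correct for the data it receives. This converts a lower bound on estimation error into a lower bound on released information.

The second probe is the usual randomized response on signs [9,11].

**Lemma 3.** *If $0\le\Sigma\le I$ and $\operatorname{tr}\Sigma\le r^2$, then for every $K$ there is a probe with gain at least $\Sigma/25$.*

*Proof.* Write $\Sigma=\sum_j\sigma_ju_ju_j^T$ with orthonormal $u_j$. Put $b=\lceil\epsilon\rceil$ and $\pi_j=\sigma_j/\min\{1,\epsilon^2\}$. Then $0\le\pi_j\le1$ and $\sum_j\pi_j\le b$. These constraints define a polytope with integral vertices. So there is a random set $\mathcal J$ of at most $b$ indices with $\mathbb P(j\in\mathcal J)=\pi_j$.

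Let $\tau=\tanh(\epsilon/(2b))$. For $j\in\mathcal J$, draw independent signs $z_j$ with means $\tau\operatorname{sign}\langle u_j,x\rangle$, and release $w=\tau\sum_{j\in\mathcal J}z_ju_j$. Each sign is $(\epsilon/b)$-private for all pairs of inputs, so $w$ is $\epsilon$-private. For $x\sim\mathcal N(0,I)$,

$$\mathbb Ew=0,\qquad \mathbb E[ww^T]=\frac{\tau^2\Sigma}{\min\{1,\epsilon^2\}},\qquad \mathbb E[wx^T]=\sqrt{2/\pi}\;\mathbb E[ww^T].$$

Since $\tau\ge0.23\min\{1,\epsilon\}$, the claim follows. ∎

We next construct priors for the adjacency (1), dropping the agent index. Put $\Lambda=1$ if $R$ is diagonal, and $\Lambda=\log(4d)$ otherwise.

**Lemma 4.** *Let $K$ be given by (1). If $0\le P\le R^{-1}$ and $P_{jj}\le\epsilon^2/\delta^2$ for all $j$, then some prior $\mu$ on $\frac\epsilon2K^\circ$ satisfies*

$$\operatorname{mmse}(\mu)\ge\frac c\Lambda R^{1/2}PR^{1/2}.$$

*Proof.* Put $\Sigma=R^{1/2}PR^{1/2}/4\le I$.

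Suppose first that $R$ is diagonal. Then $\frac\epsilon2K^\circ$ is a box whose $j$th half-width is at least $\sqrt{\Sigma_{jj}}$. For $\zeta\sim\mathcal N(0,I)$, let $a=\Gamma(\zeta)$ be obtained by clipping the $j$th coordinate of $\Sigma^{1/2}\zeta$ at $\pm\sqrt{\Sigma_{jj}}$. The Jacobian of $\Gamma$ satisfies

$$\nabla\Gamma^T\nabla\Gamma\le I,\qquad D:=\mathbb E\nabla\Gamma=\beta\Sigma^{1/2},\qquad \beta=\mathbb P(|\zeta_1|\le1).$$

Let $e=\mathbb E[a\mid a+\xi]-a$ and $U=\nabla\Gamma^T\xi-\zeta$. Gaussian integration by parts in $\xi$ and in $\zeta$ shows that $U$ is orthogonal to $\mathbb E[a\mid a+\xi]$, and that $\mathbb E[aU^T]=-D$. Thus $\mathbb E[eU^T]=D$, while $\mathbb E[UU^T]\le2I$. Expanding $\mathbb E(e-DU/2)(e-DU/2)^T\ge0$ gives

$$\operatorname{mmse}(\mu)\ge DD^T/2=\beta^2\Sigma/2 .$$

For general $R$, let $b_j$ be the $j$th row of $R^{-1/2}\Sigma^{1/2}$, so that $|b_j|\le\epsilon/(2\delta)$. With $\tau=\sqrt{2\log(4d)}$, the set

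$$S=\{\zeta:|\langle b_j,\zeta\rangle|\le\tau|b_j|\text{ for all }j\}$$

has Gaussian measure at least $1/2$. Let $\chi=(1-\operatorname{dist}(\cdot,S))_+$, and give $\zeta$ the density proportional to $\varphi\chi^2$. Then $a=\Sigma^{1/2}\zeta/(\tau+1)$ lies in $\frac\epsilon2K^\circ$. The Fisher information of this density in a unit direction $u$ is at most

$$2\int(2\partial_u\chi-\chi\langle\zeta,u\rangle)^2\varphi\le18 .$$

By Lemma 1(ii), $\mathbb E\operatorname{Cov}(\zeta\mid a+\xi)\ge I/19$. Hence $\operatorname{mmse}(\mu)\ge\Sigma/(19(\tau+1)^2)$. ∎

### 3.3 | Information limits

We now turn to arbitrary private mechanisms. The first step locates their scores.

**Lemma 5.** *The score of an $(\epsilon,K)$-private mechanism satisfies $g\in20\epsilon K^\circ+20r\mathbb B_2$ almost surely.*

*Proof.* Fix a unit vector $u$ and an output event $E$ of positive probability. Put $\lambda=\epsilon\|u\|_K$. For $x_\perp$ orthogonal to $u$, let $q(t)=Q(E\mid x_\perp+tu)$. Applying privacy repeatedly along a segment shows that $q>0$ and

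$$|\log q(t)-\log q(t')|\le\epsilon+\lambda|t-t'|.\tag{4}$$

Let $\nu$ be the law on $\mathbb R$ with density proportional to $q\varphi$, let $m$ be its mean, and let $W=W_2(\nu,\varphi)$. By Lemma 1(i), Jensen's inequality and (4),

$$W^2/2\le\mathbb E_\nu\log q-\log\mathbb E_\varphi q\le\mathbb E_\nu\log q-\mathbb E_\varphi\log q\le\epsilon+\lambda W .$$

Hence $|m|\le W\le2\lambda+\sqrt{2\epsilon}$. This is at most $20(\lambda+r)$ if $\epsilon\ge1$ or $\lambda\ge1$.

If $\epsilon,\lambda<1$, then $\mathbb E_\nu t^2\le(1+W)^2\le20$. Moreover, (4) gives

$$|q(t)-q(-t)|\le(\epsilon/2+\lambda|t|)\,(q(t)+q(-t)).$$

Symmetrizing the integral that defines $m$, we again obtain

$$|m|\le\tfrac\epsilon2\mathbb E_\nu|t|+\lambda\mathbb E_\nu t^2\le20(\lambda+r).$$

The conditional expectation $\mathbb E[\langle g,u\rangle\mid Z\in E]$ is an average of such means over $x_\perp$. As $E$ is arbitrary, $\langle g,u\rangle\le20(\epsilon\|u\|_K+r)$ almost surely. The right side is the support function of the claimed set. A countable dense set of directions completes the proof. ∎

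For the adjacency (1), define the compact convex set

$$\mathcal P=\Big\{P'+P'':\ 0\le P',P''\le R^{-1},\quad \max_jP'_{jj}\le\frac{\epsilon^2}{\delta^2},\quad \operatorname{tr}(RP'')\le r^2\Big\}.\tag{5}$$

**Theorem 1 (Information matrices).** *Let $K$ be given by (1), with any $d$, $R>0$ and $\epsilon,\delta>0$.*

(a) *For every $(\epsilon,K)$-private $Q$, there is $P\in\mathcal P$ with $\mathcal I(Q)\le1600\,R^{1/2}PR^{1/2}$.*

(b) *For every $P\in\mathcal P$, there is a probe whose gain and Fisher matrix are both at least $(c/\Lambda)R^{1/2}PR^{1/2}$.*

*Proof.* (a) Let $g'$ be the point of $20\epsilon K^\circ$ nearest to $g$, and let $g''=g-g'$. Put $X=2\mathbb E[g'g'^T]$ and $Y=2\mathbb E[g''g''^T]$. Then $\mathcal I(Q)\le X+Y$. By (1) and Lemma 5,

$$(R^{-1/2}XR^{-1/2})_{jj}\le800\epsilon^2/\delta^2,\qquad \operatorname{tr}Y\le800r^2 .$$

The map $f(X)=I-(I+X)^{-1}$ preserves the semidefinite order. Since $\mathcal I(Q)\le I$,

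$$\mathcal I(Q)/2\le f(\mathcal I(Q))\le f(X+Y)=f(X)+D,$$

where $D=(I+X)^{-1}-(I+X+Y)^{-1}$. Both $f(X)$ and $D$ lie between $0$ and $I$. Furthermore, $f(X)\le X$ and $D\le(I+X)^{-1}Y(I+X)^{-1}$, so $\operatorname{tr}D\le\operatorname{tr}Y$. It suffices to take

$$P'=R^{-1/2}f(X)R^{-1/2}/800,\qquad P''=R^{-1/2}DR^{-1/2}/800 .$$

(b) Apply Lemmas 2 and 4 to $P'$, and Lemma 3 to $R^{1/2}P''R^{1/2}$. Choose each resulting probe with probability $1/2$, and use (3). ∎

*Remark 4.* Constraints like those on $P'$ appear in factorization mechanisms for linear queries [6,20]. They also appear in non-private linear estimation [21], where Gaussian priors give lower bounds with a logarithmic loss. The clipping in Lemma 4 is related to Gaussian rounding of semidefinite programs [22]. For diagonal $R$, Theorem 1 gives pure privacy on unbounded inputs with no dimension-dependent loss.

For other norms, second moments are not enough. We then use the exponential bound in (2).

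**Lemma 6.** *Suppose that $\mathbb Ee^{\langle u,g\rangle}\le e^{|u|^2/2}$ for all $u$. For every nonempty compact $\Omega$ and every $L\ge3$,*

$$\mathbb E|g|^2\le16L^2\mathcal R(\Omega)+2\,\mathbb E\operatorname{dist}(g,L\Omega)^2+3L .$$

*Proof.* Fix $t>\sqrt{2\mathcal R(\Omega)}$ and an estimator $\psi$ with risk at most $t^2/2$ on $\Omega$. Let $\{h_j\}$ be a maximal subset of $\Omega$ with pairwise distances greater than $2t$. The events $E_j=\{|\psi-h_j|\le t\}$ are disjoint. Write $\mathbb P_h$ for $\mathcal N(h,I)$. The Markov and Cauchy–Schwarz inequalities give

$$1/4\le\mathbb P_{h_j}(E_j)^2\le e^{|h_j|^2}\mathbb P_0(E_j).$$

Consequently,

$$\mathbb E\sum_je^{\langle g,h_j\rangle-3|h_j|^2/2}\le\sum_je^{-|h_j|^2}\le4 .$$

Let $h$ be the point $h_j$ nearest to $g/L$. By Jensen's inequality, $\mathbb E[\langle g,h\rangle-3|h|^2/2]\le\log4$. Substituting $2L\langle g,h\rangle=|g|^2+L^2|h|^2-|g-Lh|^2$ and using $L\ge3$, we get

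$$\mathbb E|g|^2\le\mathbb E|g-Lh|^2+2L\log4 .$$

Maximality gives $|g-Lh|\le2Lt+\operatorname{dist}(g,L\Omega)$. Now let $t^2$ decrease to $2\mathcal R(\Omega)$. ∎

**Theorem 2 (Duality).** *For every origin-symmetric convex body $K\subset\mathbb R^d$ and every $\epsilon>0$,*

$$\sup_{Q\ (\epsilon,K)\text{-private}}\operatorname{tr}\mathcal I(Q)\ \asymp\ \mathcal T(\epsilon,K):=\min\{d,\epsilon,\epsilon^2\}+\mathcal R\big(\tfrac\epsilon2K^\circ\big).$$

*Moreover, some probe has a gain of trace at least $c\,\mathcal T(\epsilon,K)$.*

*Proof.* Put $\Omega=\frac\epsilon2K^\circ$. By Lemmas 1(iv) and 2, some probe has a gain of trace at least $\mathcal R(\Omega)/2$. Mix it equally with the probe of Lemma 3 for $\Sigma=\min\{1,r^2/d\}I$. This proves the last claim and, by (3), the lower bound.

For the upper bound, let $\rho=\max_{a\in\Omega}|a|$. Since $\Omega$ is convex and contains $0$, Lemma 1(iii) gives $\mathcal R(\Omega)\ge\min\{1,\rho^2\}/16$. Lemma 5 gives $\operatorname{dist}(g,40\Omega)\le20r$. If $\rho\le1$, then $|g|\le40\rho+20r$. If $\rho>1$, we apply Lemma 6 with $L=40$ and absorb the term $3L$ into $C\mathcal R(\Omega)$. In both cases,

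$$\mathbb E|g|^2\le C(\mathcal R(\Omega)+r^2).$$

Combining this with $\mathbb E|g|^2\le d$ completes the proof. ∎

*Remark 5.* The first term of $\mathcal T$ is the local-privacy bound of [8,9]. The second is the benefit of bounded adjacency. Its order can be read from the local packing numbers of $K^\circ$ [23], and the packing step in Lemma 6 belongs to the same classical family of arguments.

### 3.4 | Convergence analysis

**Lemma 7.** *Algorithm 1 satisfies*

$$\limsup_{k\to\infty}k\mathcal E_k\le C\log(2n)\max_{\mathcal C\in\mathfrak C}\operatorname{tr}J_{\mathcal C}^{-1}.$$

*Proof.* Consider a non-faulty agent in round $\ell$, and put $\Delta=G_i\theta^*-\bar x_i$. Then $\mathbb E|\Delta|^8=O(\ell^{-4})$. Given $\Delta$, the probe outputs are independent and bounded, with inputs distributed as $\mathcal N(\Delta,I)$. A Gaussian convolution of a bounded function has bounded derivatives. The outputs therefore have mean $M_i\Delta+O(|\Delta|^2)$ and covariance $S_i+O(|\Delta|)$, where $S_i\le2M_i$.

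The conditional central limit theorem now gives

$$\sqrt\ell\,(T_i-M_iG_i\theta^*)\Rightarrow\mathcal N(0,S_i),$$

with bounded fourth moments. These errors are independent across non-faulty agents. Their laws depend neither on $\theta^*$ nor on the attack.

Let $\mathcal A$ be the faulty set, and put

$$e=\max_{\mathcal A'\in\mathfrak F}|\hat\theta_{\mathcal C(\mathcal A\cup\mathcal A')}-\theta^*| .$$

The maximum involves at most $n$ estimates, all computed and relayed by non-faulty agents. Their errors, multiplied by $\sqrt\ell$, converge jointly to centered Gaussian vectors $Y_{\mathcal C}$ with covariances at most $2J_{\mathcal C}^{-1}$. Put $\tau=2\max_{\mathcal C}\operatorname{tr}J_{\mathcal C}^{-1}$. Diagonalization and convexity give $\mathbb E\exp(|Y_{\mathcal C}|^2/(4\tau))\le\sqrt2$. Hence

$$\limsup_{\ell\to\infty}\ell\,\mathbb Ee^2\le4\tau\log(2n).$$

The set of estimates associated with $\mathcal A$ has diameter at most $2e$, and thus so does the set associated with $\hat{\mathcal A}$. The latter contains both the adopted estimate and $\hat\theta_{\mathcal C(\hat{\mathcal A}\cup\mathcal A)}$. The error is therefore at most $3e$. Finally, for large $k$, the last round delivered by step $k$ has $\ell\ge(k-N)/8$. ∎

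Let $\mathcal P_i$ be the set (5) for agent $i$, and let $\Lambda_{\max}$ be the largest of the agents' factors $\Lambda$. Define

$$V_1=\max_{\mathcal A\in\mathfrak F}\ \min_{P_i\in\mathcal P_i}\operatorname{tr}\Big(\sum_{i\in\mathcal C(\mathcal A)}H_i^TP_iH_i\Big)^{-1},\qquad V_2=\min_{P_i\in\mathcal P_i}\ \max_{\mathcal C\in\mathfrak C}\operatorname{tr}\Big(\sum_{i\in\mathcal C}H_i^TP_iH_i\Big)^{-1},$$

where a singular matrix gives the value $\infty$. Each minimization is a semidefinite program.

**Theorem 3 (Error bounds).** *Consider the Gaussian model of Section 2 with the adjacency (1).*

(a) *Every algorithm that is $\epsilon$-private without secret memory satisfies $\mathcal E_k\ge cV_1/k$ for all $k\ge1$.*

(b) *If $p=1$, every such algorithm satisfies $\mathcal E_k\ge cV_2/k$ for all $k\ge1$.*

(c) *If $V_2<\infty$, then Algorithm 1 with suitable probes satisfies*

$$\limsup_{k\to\infty}k\mathcal E_k\le C\Lambda_{\max}\log(2n)\,V_2 .$$

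*In particular, for diagonal covariances, the bounds match up to a universal constant if $F=0$, and up to a factor $C\log(2n)\le CN$ if $p=1$.*

*Proof.* We first bound the information in a transcript. Suppose that only the measurements of a set $\mathcal C$ of agents depend on the parameter, and that these agents follow Definition 2. Each measurement affects the transcript only through the output produced at its own step. The score of the transcript is therefore

$$\sum_{t\le k}\sum_{i\in\mathcal C}G_i^Tg_{i,t},$$

where $g_{i,t}$ is the score of the mechanism used by agent $i$ at step $t$. Given the earlier messages, the scores of step $t$ are centered and independent, so the summands are orthogonal. The matrices allowed by Theorem 1(a) form a compact convex set. Thus the Fisher matrix of the transcript, and any average of it over the parameter, is at most

$$1600\,k\sum_{i\in\mathcal C}H_i^TP_iH_i\qquad\text{for some }P_i\in\mathcal P_i.\tag{6}$$

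(a) Let the agents in $\mathcal A$ send a fixed message. The view of $v$ is then generated by $\mathcal C(\mathcal A)$ alone. Apply (6) and Lemma 1(ii) with the prior $\mathcal N(0,\sigma^2I)$, and let $\sigma\to\infty$.

(b) We use the network-doubling argument of Fischer, Lynch and Merritt [24]. Fix $\mathcal A,\mathcal A'\in\mathfrak F$ and two values $\theta_0,\theta_1$. Put $\mathcal C=\mathcal C(\mathcal A\cup\mathcal A')$ and $\mathcal D=\mathcal V\setminus(\mathcal C\cup\mathcal A\cup\mathcal A')$. No edge leads from $\mathcal D$ to $\mathcal C$. Run the algorithm in the following artificial system.

- The set $\mathcal D$ is replaced by two copies $\mathcal D_0,\mathcal D_1$, whose measurements have parameters $\theta_0,\theta_1$. Messages sent into $\mathcal D$ go to both copies.
- The agents in $\mathcal A'\setminus\mathcal A$ have parameter $\theta_0$ and receive their messages from $\mathcal D$ through the copy $\mathcal D_0$.
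- The agents in $\mathcal A\setminus\mathcal A'$ have parameter $\theta_1$ and use the copy $\mathcal D_1$.
- The agents in $\mathcal A\cap\mathcal A'$ send a fixed message.
- The agents in $\mathcal C$ have a variable parameter $\theta$.

For $\theta=\theta_0$, the view of $v$ is that of a real execution with parameter $\theta_0$ and faulty set $\mathcal A$, in which the attacker simulates $\mathcal D_1$. For $\theta=\theta_1$, it is that of a real execution with parameter $\theta_1$ and faulty set $\mathcal A'$. By (6), the Fisher information about $\theta$ is at most

$$J=1600\,k\sum_{i\in\mathcal C}\max_{P\in\mathcal P_i}H_i^TPH_i .$$

Taking $|\theta_1-\theta_0|=J^{-1/2}$ in Lemma 1(iii) gives $\mathcal E_k\ge1/(16J)$. If $J=0$, the separation is arbitrary and $\mathcal E_k=\infty$. Since $p=1$, the same matrices $P_i$ are optimal for every $\mathcal C$. Maximizing over $\mathcal A,\mathcal A'$ proves (b).

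(c) Apply Theorem 1(b) to matrices attaining $V_2$, and use Lemma 7. The final statement follows because $n=1$ and $V_1=V_2$ when $F=0$. ∎

**Corollary 1.** *Let $F=0$ and $H_i=R_i=I_d$, and let every agent have a path to $v$. Let all agents use the same body $K$, invariant under permutations and sign changes of the coordinates. Over algorithms that are $\epsilon$-private without secret memory,*

$$\inf\ \limsup_{k\to\infty}k\mathcal E_k\ \asymp\ \frac{d^2}{N\,\mathcal T(\epsilon,K)} .$$

*Proof.* By Theorem 2 and the score decomposition above, the Fisher matrix $J$ of the transcript has trace at most $CNk\mathcal T$. Lemma 1(ii) and $\operatorname{tr}J^{-1}\ge d^2/\operatorname{tr}J$ give the lower bound. Conjugating the probe of Theorem 2 by a uniformly random signed permutation gives a gain of at least $(c\mathcal T/d)I$. Lemma 7 then gives the upper bound. ∎

*Remark 6.* Take $K=\delta\mathbb B_\infty$ and $\lambda=\epsilon/\delta$ with $\sqrt{\log(ed)}\le\lambda\le d$. By Lemma 1(v), the decoy probe releases information of order $\lambda\sqrt{\log(ed/\lambda)}$. Adding independent Laplace noise to $m$ preselected coordinates releases at most $m\min\{1,\lambda^2/m^2\}\le\lambda$.

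## 4 | EXAMPLES

The examples are analytical and use one agent with no faults.

**Example 1 (Closed forms).** For $H=R=I_d$, symmetry and convexity allow $P'$ and $P''$ to be multiples of $I$. The optimal value of $\limsup_k k\mathcal E_k$ therefore has order

$$d\,\Big(1+\min\Big\{\frac{\delta^2}{\epsilon^2},\ \frac{d}{\min\{\epsilon,\epsilon^2\}}\Big\}\Big).$$

For $d=1$, the algorithm of [1] with step size $1/k$ has error $(1+2\delta^2/\epsilon^2)/k$. When $\epsilon\le1$, it is thus order-optimal for $\delta\le1$ and loses a factor of order $\delta^2$ for $\delta>1$.

**Example 2 (Changing the noise law is not enough).** Let $p\ge16$ and $d=2^p$, and let the rows of $H$ be all vectors in $\{-1,1\}^p$. Take $R=I$, $\epsilon\le1$ and $\delta=\epsilon\sqrt{d/p}$. Then $H^TH=dI$. The projection $\Pi=HH^T/d$ has diagonal entries $\epsilon^2/\delta^2$, so $\Pi\in\mathcal P$. By Theorem 3, Algorithm 1 has asymptotic error $O(p/(dk))$, which is the non-private order.

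With step size $1/(dk)$, the vector form of the recursion in [1] averages the releases $(H^Ty(k)+\eta(k))/d$. Allow the independent noises $\eta(k)$ to have *any* common law that makes the releases private. Put $s^2=\mathbb E|\eta-\mathbb E\eta|^2$, which we may assume finite.

Let $m=\lfloor p/(16\epsilon)\rfloor$. An adjacent change can shift $H^Ty$ by $\delta u$ for any sign vector $u$. By Markov's inequality and $m$ applications of privacy, the ball of radius $\sqrt2s$ around $\mathbb E\eta+m\delta u$ has probability at least $e^{-p/16}/2$. By the Gilbert–Varshamov bound, there are at least $e^{p/8}$ sign vectors at pairwise Euclidean distance at least $\sqrt p$. Since $e^{p/16}/2>1$, their balls cannot be disjoint. Hence $s^2\ge m^2\delta^2p/8\ge cp^2d$, and the average has error at least

$$\frac{s^2}{d^2k}\ge\frac{cp^2}{dk}.$$

Laplace, staircase, $K$-norm and every other additive noise therefore lose a factor of order at least $p$ in this recursion. Locally private mechanisms lose at least as much with any estimator. Indeed, Lemma 5 with arbitrarily large $K$ gives $\operatorname{tr}\mathcal I(Q)\le400\epsilon^2$, and Lemma 1(ii) then gives error at least $cp^2/(\epsilon^2dk)$.

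**Example 3 (The factor $\Lambda$ cannot be a constant).** Keep $H,\Pi,\epsilon,\delta$ from Example 2, and let $R=\Pi+d^2(I-\Pi)$. Again $\Pi\in\mathcal P$, and $R^{1/2}\Pi R^{1/2}=\Pi$.

For a private mechanism, write $g=g'+g''$ as in the proof of Theorem 1. Put $b=H^Tg/\sqrt d$ and $b'=H^Tg'/\sqrt d$. Since $\Pi g'=R^{-1/2}g'-(I-\Pi)g'/d$ and $|g'|\le|g|$,

$$\|b'\|_1=\sqrt d\,\|\Pi g'\|_\infty\le20\sqrt p+|g|/\sqrt d .$$

Also $|b-b'|\le20$, so $\mathbb E\operatorname{dist}(b,20\sqrt p\,\mathbb B_1)^2\le21^2$. The vector $b\in\mathbb R^p$ inherits the exponential bound (2). Lemmas 6 and 1(v) give

$$\operatorname{tr}(\Pi\,\mathcal I(Q))=\mathbb E|b|^2\le C\sqrt{p\log p},$$

whereas $\operatorname{tr}\Pi=p$. For correlated noise, the factor in Theorem 1(b) must therefore be at least of order $\sqrt{\log d/\log\log d}$ in the worst case.

## 5 | CONCLUSION

This article has addressed the noise-design question of [1] for Gaussian measurements and algorithms without secret memory. Under $\ell_1$-adjacency with diagonal covariances, a semidefinite program gives the attainable information up to a universal constant. Under any norm, the attainable trace is governed by a non-private minimax risk on the polar body. The decoy probe and randomized response together attain both limits.

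The error upper bounds are asymptotic and require a known graph and known sensor models. Three questions remain open: the sharp constants, the exact order for correlated noise, and the gap between the bounds of Theorem 3 under Byzantine attacks, especially for vector parameters.
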